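# Optimal rates for estimating the metric entropy of a piecewise expanding map under dynamical noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise expanding map $\tau$ of the unit interval is observed through $n$ steps of the recursion $X_{i+1}=\tau(X_i \bmod 1)+\xi_i$, with i.i.d. noise of fixed size. We determine the minimax exponent for estimating the metric entropy of the noise-free map. The maps are uniformly mixing and have at most $J$ branches of smoothness $s>1$ with unknown end points, where $J\ge4$ and the constant defining the class is large enough. For Gaussian noise the minimax risk is $n^{-\gamma+o(1)}$, with
$$\gamma=\min\Big\{\frac{s(s-1)}{2s+1},\ \frac{s-1}{2s},\ \frac13\Big\}.$$
For $(1+\sqrt3)/2<s<3$ the upper and lower bounds agree up to constants, so the exact order for piecewise $C^2$ maps is $n^{-1/4}$. For other $s$ they agree up to logarithmic factors. When $s>(1+\sqrt3)/2$ and the invariant density is bounded below, the results extend to regular non-Gaussian noise, including noise of small bounded support.

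*MSC:* primary 62G05, 62G20; secondary 37E05, 62M05

*Keywords:* Dynamical noise; Frobenius–Perron operator; Metric entropy; Minimax rate; Non-linear autoregression

## 1. Introduction

Let $\tau$ be a piecewise expanding map of $[0,1]$ with a unique invariant density $f_\tau$. By Rokhlin's formula, its metric entropy is
$$h(\tau)=\int_0^1\log|\tau'(x)|\,f_\tau(x)\,dx. \tag{1.1}$$
We wish to estimate $h(\tau)$ from observations $X_0,\dots,X_n$ satisfying
$$X_{i+1}=\tau(U_i)+\xi_i,\qquad U_i=X_i \bmod 1, \tag{1.2}$$
where $X_0$ is fixed and the $\xi_i$ are i.i.d. The reduction modulo 1 matters only when the noise carries the state out of the interval.

Bahsoun et al. (2003) and Babu et al. (2004) proposed methods for this problem, the latter for piecewise $C^2$ maps. It also motivated the Bernstein polynomial estimators of Babu and Chaubey (2006), who suggested substituting into (1.1) estimates of $\tau'$ and of the density of the observations. When the noise is of fixed size, that density is in general not $f_\tau$. For instance, noise uniform on $[-1/2,1/2]$ makes $U_1,U_2,\dots$ uniform whatever $\tau$ is.

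Averaging $\log|\tau'|$ over the observations gives instead the Lyapunov exponent of the noisy system. Its estimation was studied by McCaffrey et al. (1992), and asymptotic normality was obtained by Whang and Linton (1999) and Shintani and Linton (2004). A separate literature treats noise that does not enter the dynamics; see Lalley (1999) and McGoff et al. (2015).

For $h(\tau)$ itself, one can estimate $\tau$ by regression and compute the entropy of the fitted map. Stability estimates in the style of Keller (1982) bound the resulting error by the error in $\tau'$. They give at best $n^{-(s-1)/(2s+1)}$ for branches of smoothness $s$, which is $n^{-1/5}$ for $s=2$. We know of no better rate for this problem, and of no minimax lower bound. In this paper we obtain the optimal exponent.

Fix $s>1$, and put $\alpha=\min(1,s-1)$ and $L=\log n$. We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$ and $\|\cdot\|_{C^s}$ for the Hölder norm. For integer $s$, the latter requires the derivative of order $s-1$ to be Lipschitz. The Frobenius–Perron operator
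$$P_\tau g(y)=\sum_{x:\,\tau(x)=y}g(x)/|\tau'(x)|$$
is a contraction of $L^1$ and satisfies $\int uP_\tau g=\int(u\circ\tau)g$. Let $\operatorname{osc}(g,t,x)$ be the essential oscillation of $g$ on $(x-t,x+t)\cap[0,1]$, and set
$$\|g\|_*=\|g\|_\infty+\sup_{t>0}t^{-\alpha}\int_0^1\operatorname{osc}(g,t,x)\,dx .$$

**Definition.** The class $\mathcal T=\mathcal T(s,J,M)$ consists of the maps $\tau:[0,1]\to[0,1]$ with the following properties.

- **(A1)** The unit interval is partitioned into at most $J$ intervals, called branches, on each of which $\|\tau\|_{C^s}\le M$ and $|\tau'|\ge1+1/M$.
- **(A2)** There is a probability density $f_\tau$ with $\|f_\tau\|_*\le M$ such that $\|P_\tau^kg-f_\tau\int g\|_1\le Me^{-k/M}\|g\|_{C^1}$ for all $k\ge0$ and all Lipschitz $g$.
- **(A3)** $f_\tau\ge1/M$.

No Markov property is assumed. By Keller (1985), a map satisfying (A1) satisfies (A2) for some $M$ whenever its absolutely continuous invariant probability is unique and mixing. Our condition on the noise is as follows.

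- **(N)** $E\xi_0=0$, $Ee^{c|\xi_0|}<\infty$ for some $c>0$, and $\xi_0$ has a density $p$ that is bounded below near the origin.

The minimax risk is $R_n=\inf_{\hat h}\sup_{\tau\in\mathcal T}E|\hat h-h(\tau)|$. Let $s_*=(1+\sqrt3)/2$.

**Theorem 1.1.** *Let $J\ge4$, and let $M$ be sufficiently large, depending on $s$. Assume (N), and that $p$ has finite Fisher information for location. There are $c,C>0$ such that the following hold for all large $n$.*

(a) *If $s_*<s<3$, then $c\,n^{-(s-1)/(2s)}\le R_n\le C\,n^{-(s-1)/(2s)}$.*

(b) *If $s\ge3$, then $c\,n^{-1/3}\le R_n\le CL^3n^{-1/3}$.*

(c) *If $1<s\le s_*$ and the noise is Gaussian, then*
$$cL^{-1}n^{-s(s-1)/(2s+1)}\le R_n\le CL^3n^{-s(s-1)/(2s+1)}.$$

(d) *Suppose the class is restricted to maps with a prescribed partition into at least two branches, and $M$ is large depending also on that partition. Then the bounds in* (a) *hold for every $s>s_*$, and* (c) *is unchanged.*

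*For Gaussian noise, all these statements remain true if* (A3) *is omitted.*

Each regime has its own cause. A perturbation of $\tau$ with frequency $N$ and height $N^{-s}$ can move the entropy by $N^{1-s}$ if it is in phase with the fine structure of the dynamics. This gives (a). For $s<s_*$, a random change of coordinates, which preserves entropy, hides that phase even for perturbations that would otherwise be detected. This gives (c). The bound in (b) comes from branches too short to be seen.

We now define an estimator attaining the upper bounds. The constants $c_0,C_0,C_1$ are chosen in Section 2.

Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal bins, and let $m=\lfloor c_0n^{1/4}\rfloor$. Let $Y_1$ be the step function whose value on a bin is the average of $X_{i+1}$ over the first $m$ indices $i<n/2$ with $U_i$ in that bin. Define $Y_2$ in the same way from the indices $n/2\le i<n$.

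The pilot estimator $\hat T$ is the first member of a fixed countable $L^1$-dense subset of the class such that, for every interval $I$,
$$\Big|\int_I(Y_1-\hat T)\Big|\le C_1\psi(|I|),\qquad \psi(t)=(tL/n)^{1/2}+n^{-3/4}. \tag{1.3}$$
For $T\in\mathcal T$ and $K=\lceil C_0L\rceil$, put
$$\phi_T=\log|T'|-h(T),\qquad \Sigma_T=1-\sum_{k=1}^K\phi_T\circ T^k,\qquad G_T=\frac{f_T}{T'}\,\Sigma_T . \tag{1.4}$$
Let $S_N$ denote the Fourier partial sum of degree $N$. The estimator is
$$\hat h_n=h(\hat T)-\int_0^1(S_NG_{\hat T})'\,(Y_2-\hat T),\qquad N=\lceil n^{1/(2s)}\rceil, \tag{1.5}$$
truncated to $[0,\log M]$. We set $\hat h_n=0$ if $Y_1$, $Y_2$ or $\hat T$ is undefined.

## 2. Asymptotic properties of $\hat h_n$

From now on $n$ is large, and $c,C$ denote positive constants depending only on $s,J,M$ and the law of the noise. We write
$$b=(L/n)^{1/(2s+1)},\qquad \rho=(L/n)^{\alpha/(2+\alpha)},\qquad \ell_T(u)=\int_0^1u'G_T . \tag{2.1}$$
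Derivatives of piecewise smooth functions are taken pointwise, so that jumps are ignored. Note that $\|G_T\|_\infty\le CL$.

**Theorem 2.1.** *Under (N), for every $s>1$,*
$$\sup_{\tau\in\mathcal T}E|\hat h_n-h(\tau)|\le C\big(n^{-(s-1)/(2s)}+L^2b^{s\alpha}+L^2\rho\big). \tag{2.2}$$
*The last term may be dropped if the branches are prescribed. Condition* (A3) *is not needed for Gaussian noise.*

A function $g$ mollified at scale $t$ has $C^1$ norm at most $C\|g\|_*/t$ and lies within $Ct^\alpha\|g\|_*$ of $g$ in $L^1$. Taking $t=e^{-k/(2M)}$, we deduce from (A2) that
$$\Big\|P_T^kg-f_T\int g\Big\|_1\le Ce^{-ck}\|g\|_*,\qquad T\in\mathcal T. \tag{2.3}$$
We fix $C_0$ so that $e^{-cK}\le1/n$ here, and also $(1+1/M)^{K/2}\ge n$.

The proof of the theorem rests on three lemmas. Given two maps, we call *pieces* the at most $2J$ open intervals into which the end points of their branches cut $[0,1]$.

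**Lemma 2.1.** *Let $\tau,T\in\mathcal T$, $v=\tau-T$ and $1/n\le\delta\le1$. Suppose that on every piece $I$,*
$$\min\big(|I|,\ \sup_I|v|^\alpha\big)\le\delta,\qquad \sup_I|v'|\le\delta^{1/2}+\delta/|I| . \tag{2.4}$$
*Then $|h(\tau)-h(T)-\ell_T(v)|\le CL^2\delta$.*

**Proof.** On a piece $I$, write $e_0=\sup_I|v|$ and $e_1=\sup_I|v'|\le2M$. Considering separately $|I|\ge\delta^{1/2}$ and $|I|<\delta^{1/2}$, we find $|I|e_1^2\le C\delta$. Hence $\|v'\|_2^2\le C\delta$. We first show that
$$\big\|(P_\tau-P_T)(f_\tau1_I)+P_T(f_\tau1_Iv'/T')\big\|_1\le C\delta . \tag{2.5}$$
The left side is at most $C|I|$, which settles the cases $|I|\le\delta$ and $e_1\ge1$. Otherwise $e_0^\alpha\le\delta$, and $\tau'$ and $T'$ have the same sign on $I$.

The set $\tau(I)\triangle T(I)$ has length at most $4e_0$ and contributes $O(\delta)$. If $y=T(x)=\tau(x')$ with $x,x'\in I$, then $|x-x'|\le e_0$. Moreover,
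$$\frac1{\tau'}-\frac1{T'}+\frac{v'}{T'^2}=\frac{v'^2}{\tau'T'^2}.$$
So for almost every such $y$, the function in (2.5) is bounded in modulus by $\operatorname{osc}(f_\tau,2e_0,x)+C(e_0^\alpha+e_1^2)$. Integration gives (2.5).

Since $P_\tau f_\tau=f_\tau$, we have
$$f_\tau-P_T^Kf_\tau=\sum_{k=0}^{K-1}P_T^k(P_\tau-P_T)f_\tau .$$
By (2.3) and (2.5), it follows that
$$\Big\|f_\tau-f_T+\sum_{k=1}^KP_T^k(f_\tau v'/T')\Big\|_1\le CL\delta . \tag{2.6}$$
In particular $\|f_\tau-f_T\|_1\le CL\delta^{1/2}$. The second condition in (2.4) then gives $\int|v'||f_\tau-f_T|\le CL\delta$. We may therefore replace $f_\tau$ by $f_T$ inside the sum in (2.6), at a cost of $CL^2\delta$.

Finally, $\log|\tau'/T'|=v'/T'+O(v'^2)$. This is also true where $\tau'$ and $T'$ have opposite signs, because there $|v'|\ge2$. Substituting these estimates into
$$h(\tau)-h(T)=\int\log|\tau'/T'|\,f_\tau+\int\phi_T\,(f_\tau-f_T)$$
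proves the lemma. □

The function $G_T$ is a sum of about $\log n$ terms. The next lemma shows that this costs no logarithmic factor.

**Lemma 2.2.** *Let $T\in\mathcal T$, and let $N\ge K^{2/\alpha}$ be an integer. Every trigonometric polynomial $u$ of degree at most $N$ satisfies*
$$|\ell_T(u)|\le CN\|u\|_2 . \tag{2.7}$$
*For $r>1$, every periodic $u\in C^r$ satisfies*
$$|\ell_T(u-S_Nu)|\le C_rN^{1-r}\|u\|_{C^r}. \tag{2.8}$$

**Proof.** Inequality (2.8) follows by applying (2.7) to $S_{2^{j+1}N}u-S_{2^jN}u$, $j\ge0$, and using Jackson's bound $\|u-S_Nu\|_2\le C_rN^{-r}\|u\|_{C^r}$.

To prove (2.7), cover the circle by the $N$ arcs $I=((\nu-1)/N,(\nu+1)/N)$. Take a smooth partition of unity $\chi_I(x)=\chi(Nx-\nu)$ subordinate to them, and put
$$z_I=(u\chi_I)',\qquad a_I=\sum_{j=0}^2N^{-j}\sup_I|u^{(j)}| .$$
Then $\int z_I=0$, $|z_I|\le CNa_I$ and $|z_I'|\le CN^2a_I$. The inequalities $\sup_Ig^2\le C\int_I(Ng^2+g'^2/N)$ and $\|u^{(j)}\|_2\le(2\pi N)^j\|u\|_2$ give $\sum a_I^2\le CN\|u\|_2^2$. By the Cauchy–Schwarz inequality, it suffices to find numbers $d_I$ with
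$$\Big|\int z_IG_T\Big|\le Ca_Id_I,\qquad \sum_Id_I^2\le CN . \tag{2.9}$$
A bounded number of arcs contain an end point of a branch. For these take $d_I=K$, and note that $K^2\le N$.

For any other arc, let $\kappa\ge1$ be the first time at which the open interval $T^\kappa I$ contains an end point of a branch, and put $t_I=|T^\kappa I|$. By expansion, $\kappa$ is finite and
$$\sum_{k<\kappa}|\phi_T(T^kx)-\phi_T(T^ky)|\le C|T^\kappa x-T^\kappa y|^\alpha,\qquad x,y\in I. \tag{2.10}$$
Hence $|(T^\kappa)'|$ lies between $cNt_I$ and $CNt_I$ on $I$. It follows that $P_T^\kappa z_I$ has $C^\alpha$ norm at most $Ca_I/t_I^2$. It also has integral zero and $L^1$ norm at most $Ca_I$. Use (2.10) for the terms of $\Sigma_T$ with $k<\kappa$, and (2.3) for the others. This gives
$$\Big|\int z_I\Sigma_T\Big|\le Ca_I\Big(1+\sum_{j\ge0}\min(1,t_I^{-2}e^{-cj})\Big)\le Ca_I\log(e/t_I).$$
Let $g=f_T/T'$, and let $g_I$ be its mean on $I$. The first inequality in (2.9) now holds with
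$$d_I=K\operatorname{osc}_I(g)+|g_I|\log(e/t_I).$$
Since $\|g\|_*\le C$, we have $K^2\sum\operatorname{osc}_I(g)^2\le CK^2N^{1-\alpha}\le CN$. Also $g_I^2\le CN\mu(I)$, where $d\mu=f_T\,dx$. Summing over dyadic values of $t$, we see that (2.9) will follow from
$$\sum_{I:\ t<t_I\le2t}\mu(I)\le Ct . \tag{2.11}$$

Let $B_t$ be the set of points within $2t$ of an end point of a branch. If $x$ lies in an arc counted in (2.11), then for some $k\ge1$ we have $T^kx\in B_t$ and $|(T^k)'(x)|\in[cNt,CNt]$. Each $x$ lies in at most two arcs.

Let $(Z_k)_{k\in\mathbb Z}$ be the stationary process with marginal $\mu$ and $Z_{k+1}=T(Z_k)$. Apply the union bound over $k$, and shift the $k$th event back by $k$ steps. The left side of (2.11) is then at most
$$2E\Big[1_{B_t}(Z_0)\ \#\Big\{k\ge1:\ \prod_{j=1}^k|T'(Z_{-j})|\in[cNt,CNt]\Big\}\Big].$$
Every factor in the product is at least $1+1/M$, so the number of such $k$ is bounded. As $\mu(B_t)\le Ct$, this proves (2.11). □

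**Lemma 2.3.** *For $c_0$ small and $C_1$ large, the following holds with probability $1-O(1/n)$, uniformly in $\tau\in\mathcal T$. The functions $Y_1,Y_2,\hat T$ are defined, and for all intervals $I$,*
$$\Big|\int_I(\tau-\hat T)\Big|\le C\psi(|I|). \tag{2.12}$$
*On this event $Y_2=\tau+r_2+\bar\xi_2$ with $\|r_2\|_1\le Cn^{-3/4}$. Here $\bar\xi_2$ is a step function, defined on the whole probability space and independent of the first half of the record, whose values on the bins are independent averages of $m$ copies of $\xi_0$.*

**Proof.** We claim that there is a fixed $k_0$ such that, from every starting point, $U_{k_0+1}$ has density at least $c$. For Gaussian noise this holds with $k_0=0$.

In general, divide $[0,1]$ into equal cells of a fixed length $\sigma_0$ such that $p\ge c$ on $[-\sigma_0,\sigma_0]$. If $\tau(U_i)$ lies in a cell, then $U_{i+1}$ has conditional density at least $c$ on that cell. By (2.3) and (A3), there is $k_0$ such that $|D\cap\tau^{-k_0}D'|\ge c$ for all cells $D,D'$. Some itinerary of cells $D=D_0,\dots,D_{k_0}=D'$ is therefore followed by a set $E$ of measure at least $c$. By (A1),
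$$|D_j\cap\tau^{-1}D_{j+1}|\ge|\tau^jE|\ge J^{-j}|E| .$$
Taking $D\ni\tau(U_0)$ and following the itinerary proves the claim. This is the only use of (A3) in this section.

In each half of the record, the number of visits to a given bin thus dominates a binomial variable with mean at least $cn^{1/4}$. For small $c_0$, Chernoff's bound shows that $Y_1$ and $Y_2$ are defined with probability $1-O(1/n)$.

The process, continued indefinitely, can be generated by attaching an independent i.i.d. sequence of noise variables to each bin and using the next variable at each visit. The same construction can be started afresh at time $\lceil n/2\rceil$. This yields $Y_j=\tau+r_j+\bar\xi_j$ for $j=1,2$, where $\bar\xi_1$ and $\bar\xi_2$ have the stated law and $\bar\xi_2$ has the stated independence. On each bin, $|r_j|$ is at most the oscillation of $\tau$. Since $\tau$ has bounded variation, $\|r_j\|_1\le Cn^{-3/4}$.

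Apply Bernstein's inequality to $\bar\xi_1$ on all unions of consecutive bins. For large $C_1$ we find that, with probability $1-O(1/n)$, the map $\tau$ satisfies (1.3) with $C_1/2$ in place of $C_1$. Then $\hat T$ exists and (2.12) holds. □

**Proof of Theorem 2.1.** The loss is bounded, so we may work on the event of Lemma 2.3. Write $T=\hat T$ and $v=\tau-T$.

On a subinterval of length $t$ of a piece, approximate $v$ by its Taylor polynomial. All norms on polynomials of a fixed degree are equivalent, so after rescaling (2.12) gives
$$\sup|v^{(j)}|\le Ct^{-j}\big(\psi(t)/t+t^s\big),\qquad 0\le j<s .$$
Note that $\psi(b)\le Cb^{s+1}$, and that $t^{s+1}\le\psi(t)$ for $t\le b$. There are two kinds of piece.

- If $|I|\ge b$, then $\sup_I|v^{(j)}|\le Cb^{s-j}$.
- If $|I|<b$, then $\int_I|v|\le Cb^{s+1}$. In addition, either $|I|\le\rho$, or both $\sup_I|v|$ and $|I|\sup_I|v'|$ are at most $C(L/(n\rho))^{1/2}=C\rho^{1/\alpha}$.

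Since $2(s-1)\ge s\alpha$, condition (2.4) holds with $\delta=C(b^{s\alpha}+\rho)$. If the branches are prescribed, there are no pieces of the second kind, and $\rho$ can be omitted throughout.

Let $v_1$ be the product of $v$ and a smooth cut-off on scale $b$, which vanishes within distance $b$ of the end points of the pieces and equals 1 at distance greater than $2b$. Put $v_2=v-v_1$. Then $v_1$ is periodic, and the preceding bounds give
$$\|v_1\|_{C^s}\le C,\qquad \|v_2\|_1\le Cb^{s+1},\qquad \|v_2'\|_1\le C\delta .$$
Let $W=-(S_NG_T)'$, so that $\int Wu=\ell_T(S_Nu)$. By (2.7), $\|W\|_2\le CN$. Also $\|W\|_\infty\le2\pi N\|S_NG_T\|_\infty\le CNL^2$. Before truncation,
$$\hat h_n-h(\tau)=\big[h(T)+\ell_T(v)-h(\tau)\big]-\ell_T(v_2)-\ell_T(v_1-S_Nv_1)+\int W(v_2+r_2)+\int W\bar\xi_2 .$$
The first term is $O(L^2\delta)$ by Lemma 2.1, and the second is $O(L\delta)$. The third is $O(N^{1-s})$ by (2.8). The fourth is at most $CNL^2(b^{s+1}+n^{-3/4})=o(Nn^{-1/2})$.

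Given the first half of the record, the last term has mean zero and variance at most $C\|W\|_2^2/n\le CN^2/n$. Both $N^{1-s}$ and $Nn^{-1/2}$ are of order $n^{-(s-1)/(2s)}$, which proves (2.2). □

**Remark 2.1.** Correcting a pilot estimator by an estimated linear term is classical; see Bickel and Ritov (1988). For linear functionals see Donoho and Liu (1991), and for multiscale fits such as (1.3) see Nemirovski (2000). The telescoping identity in Lemma 2.1 is the usual starting point of the theory of linear response. The invariant measure of a piecewise expanding map need not depend differentiably on the map (see Baladi, 2014). Lemma 2.1 avoids this difficulty by keeping the term in $v'$ and treating the displacement $v$ as an error.

## 3. Asymptotic properties of the minimax risk $R_n$

Call an expanding map *full* if each branch, extended to its closure, is mapped onto $[0,1]$. We use the following classical fact, for which explicit constants are given by Korepanov et al. (2019). Let $\tau$ be full, with $|\tau'|\ge\lambda>1$ and with $\log|\tau'|$ Hölder of order $\alpha$ and constant $D$ on each branch. Then $f_\tau$ is $\alpha$-Hölder and bounded below, and $P_\tau^kg\to f_\tau\int g$ exponentially fast, uniformly for $\|g\|_{C^\alpha}\le1$. All the constants depend only on $\lambda,\alpha,D$.

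Throughout this section, $T$ is a fixed full expanding map that is $C^\infty$ on the closure of each branch. Each closed branch contains a fixed point, and we require that $|T'|$ take different values at two of these. Such maps exist for every partition into at least two intervals, by perturbing the piecewise linear full map.

We take $M$ so large that $T+u\in\mathcal T$ whenever $u$ is smooth, vanishes near the end points of the branches, and has sufficiently small $C^s$ norm. Constants may now depend on $T$. The integer $N$ will always lie between a fixed positive power of $n$ and $n$.

**Theorem 3.1.** *Suppose $p$ has finite Fisher information. Then $R_n\ge c\,n^{-(s-1)/(2s)}$ for every $s>1$, even if the branches are prescribed. If they are not prescribed and $J\ge4$, then also $R_n\ge c\,n^{-1/3}$.*

The proof uses two lemmas. The first is Le Cam's two-point method (see Tsybakov, 2009) for the model (1.2).

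**Lemma 3.1.** *Let $p$ have finite Fisher information. Let $\tau_0,\tau_1\in\mathcal T$ depend on $n$, and suppose $v=\tau_1-\tau_0$ satisfies $\sup|v|\to0$ and $n\|v\|_2^2\le C$. Then $R_n\ge c|h(\tau_1)-h(\tau_0)|$.*

**Proof.** The two transition densities from a state $x$ have Hellinger affinity $a(x)\ge1-Cv(x)^2$. The affinity of the laws of the whole record equals $E\prod_{i<n}a(U_i)$, computed for the chain whose transition density is the normalized geometric mean of the two.

Since $\sum_kp(y+k)\le1+\int|p'|<\infty$, the variables $U_1,U_2,\dots$ of this chain have uniformly bounded densities. By Jensen's inequality, the affinity is at least $\exp(-C-Cn\|v\|_2^2)\ge c$. The total variation distance is thus bounded away from 1, and the assertion follows. □

**Lemma 3.2.** *Let $A\subset[0,1]$ be a finite union of disjoint intervals, each of length at least $4/N$. There is a smooth $u$, supported in $A$ and vanishing near the end points of the branches, such that*
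$$\|u^{(j)}\|_\infty\le C_jN^j\quad(j\ge0),\qquad \ell_T(u)\ge cN|A| .$$

**Proof.** For $\zeta\in C_c^\infty(0,1)$, define
$$\Lambda(\zeta)=\sum_{k\ge0}\int\phi_T\,P_T^k\zeta' .$$
The series converges by (A2). We show that $\Lambda$ is unbounded with respect to $\|\zeta\|_1$.

If it were bounded, then $\Lambda(\zeta)=\int\zeta'F$ for some Lipschitz $F$. Let $z$ be smooth, of integral zero, and compactly supported in the union of the open branches. Then $z-P_Tz=\zeta'$ for some $\zeta\in C_c^\infty(0,1)$. The series telescopes, giving
$$\int z\phi_T=\Lambda(\zeta)=\int z\,(F-F\circ T).$$
Thus $\phi_T-F+F\circ T$ equals a single constant on all the open branches. By continuity, $\log|T'|$ takes the same value at all the fixed points, contrary to the choice of $T$.

A cylinder $I$ of depth $k$ is the image of $(0,1)$ under an inverse branch $\theta_I$ of $T^k$. By expansion, the functions $\sum_{j=1}^{k-1}\phi_T\circ T^j\circ\theta_I$ have a common Lipschitz constant $D$. Fix $\zeta$ with $\Lambda(\zeta)\ge D\|\zeta\|_1+2$.

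Partition $[0,1]$ into the maximal cylinders of length at most $1/N$. The standard distortion estimates show that each has length at least $c/N$, and that $|(T^k)^{(j)}|\le C_jN^j$ on it. Each has depth $k\le K/2+1$. For such a cylinder, the substitution $y=T^kx$ gives
$$\Big|\int_I(\zeta\circ T^k)'\,\Sigma_T\Big|\ge\sum_{j=0}^{K-k}\int\zeta'\,(\phi_T\circ T^j)-D\|\zeta\|_1\ge1 .$$
The factor $f_T/T'$ is bounded away from zero and varies by $O(N^{-\alpha})$ on $I$. Since $LN^{-\alpha}\to0$, we obtain $|\int_I(\zeta\circ T^k)'G_T|\ge c$.

At least $N|A|/2$ of these cylinders lie in $A$. Let $u$ be the sum over them of $\pm1_I\,\zeta\circ T^k$, with signs chosen to make every contribution positive. □

**Proof of Theorem 3.1.** Apply Lemma 3.2 with $A=[0,1]$ and $N=\lceil n^{1/(2s)}\rceil$. For small $c_1>0$, the map $\tau=T+c_1N^{-s}u$ belongs to $\mathcal T$. Condition (2.4) holds with $\delta=CN^{-s\alpha}$. As $s\alpha>s-1$, Lemma 2.1 gives $h(\tau)-h(T)\ge cN^{1-s}$. Lemma 3.1 yields the first bound.

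For the second, let $\tau_0$ be the doubling map and $t=n^{-1/3}$. Let $\omega(x)=2x\bmod t$ for $x<t$, and $\omega(x)=x$ otherwise. The map $\tau_1=\tau_0\circ\omega$ has four linear branches and preserves Lebesgue measure, and $h(\tau_1)=(1+t)\log2$.

The function $P_\omega g$ is the average of two compositions of $g$ with increasing maps, so $P_\omega$ does not increase total variation. The operator $P_{\tau_0}$ reduces it by a factor of at least 2. Hence $\tau_0,\tau_1\in\mathcal T$ for an $M$ independent of $n$. Since $|\tau_1-\tau_0|\le2t\,1_{[0,t]}$, Lemma 3.1 gives $R_n\ge ct$. □

We turn to the bound that takes over at low smoothness.

**Theorem 3.2.** *Let $1<s<2$, and let the noise be $N(0,\sigma^2)$. Then $R_n\ge c\,(b^s/L)^{s-1}$, even if the branches are prescribed.*

Fix a closed interval $D$ in the interior of a branch, with $T(D)\cap D=\emptyset$. Place in it disjoint intervals $D_1,\dots,D_q$ of length $b$, with $q$ of order $1/b$. Let $\beta_j$ and $\chi_j$ be rescaled copies of two fixed smooth functions, chosen as follows.

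- $\beta_j$ is supported in $D_j$ and equals 1 on its middle half.
- $\chi_j$ is supported in the middle third of $D_j$ and equals 1 on its middle quarter.

Put $\chi=\sum\chi_j$. We first confine the perturbation of Lemma 3.2 to a narrow band of frequencies.

**Lemma 3.3.** *Fix an integer $d\ge1$, and suppose $Nb\to\infty$. For large $n$ there are $\lambda\in[cN,CN]$ and a real trigonometric polynomial $w$, with frequencies in $\lambda\le|k|\le(1+\frac1{2d})\lambda$, such that*
$$\|w\|_\infty\le C,\qquad \ell_T(\chi w)\ge cN .$$
*The constants do not depend on the sequence $N$.*

**Proof.** Take $u$ from Lemma 3.2, with $A$ the union of the middle quarters. Then $\ell_T(\chi u)=\ell_T(u)\ge cN$.

Let $a=(1+\frac1{2d})^{1/2}$. Choose an even smooth $\vartheta$ that equals 1 on $[-1,1]$ and vanishes outside $[-a,a]$. Let $V_\lambda$ multiply the $k$th Fourier coefficient by $\vartheta(k/\lambda)$. These operators are uniformly bounded on $L^\infty$, commute with differentiation, and satisfy $\|g-V_\lambda g\|_\infty\le C\|g'\|_\infty/\lambda$. By Lemma 2.2,
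$$|\ell_T(g)|\le C\big(N'\|g\|_\infty+\|g\|_{C^2}/N'\big)$$
for periodic $g$ and any $N'\ge K^{2/\alpha}$.

Fix $t\in(0,1)$. The function $g=\chi V_{tN}u$ has $\|g\|_\infty\le C$ and, for large $n$, $\|g\|_{C^2}\le C(tN)^2$. The function $g=\chi(u-V_{N/t}u)$ has $\|g\|_\infty\le Ct$ and $\|g\|_{C^2}\le CtN^2$. Taking $N'=tN$ and $N'=N$ respectively, we get $|\ell_T(g)|\le CtN$ in both cases.

For $t=a^{-k}$ with $k$ fixed and large, it follows that $\ell_T(\chi(V_{N/t}-V_{tN})u)\ge cN$. One of the $2k$ functions $w=(V_{a\lambda}-V_\lambda)u$, where $\lambda=a^jN$ and $-k\le j<k$, therefore has the required properties. □

**Proof of Theorem 3.2.** Fix $d$ with $s(s-1)(d+1)\ge2$. For a small $c_1$, and a large $C_2$ to be chosen last, put
$$N=\lceil C_2L/b^s\rceil,\qquad \varepsilon=c_1b^sL^{-1/2},\qquad a=c_1N^{-s}.$$
Take $w$ from Lemma 3.3, and let $T_\pm=T\pm a\chi w$. As in the proof of Theorem 3.1, Lemma 2.1 gives
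$$\Delta:=h(T_+)-h(T_-)\ge cN^{1-s}. \tag{3.1}$$
For $\omega\in\mathbb R^q$ and $\eta\in\{-1,0,1\}^q$, define
$$\tau_{\omega,\eta}=T+\sum_j\varepsilon\omega_j\,(T'\beta_j-\beta_j\circ T)+a\sum_j\eta_j\chi_j\,w(\cdot+\varepsilon\omega_j). \tag{3.2}$$
We write $\tau_{\omega,\pm}$ when all $\eta_j$ equal $\pm1$. The recursion (1.2) makes sense for every such function.

Let the $\omega_j$ be independent standard normal variables, and call $\omega$ *good* if $\max|\omega_j|\le2L^{1/2}$. This event has probability tending to 1. On it, $\tau_{\omega,\eta}-T$ has $C^s$ norm at most $Cc_1$ and vanishes near the end points of the branches. We fix $c_1$ so small that then $\tau_{\omega,\eta}\in\mathcal T$.

*Step 1: the entropies are separated.* Let $\omega$ be good, and put $y=\sum\varepsilon\omega_j\beta_j$ and $H=\mathrm{id}+y$. Then $\|y^{(j)}\|_\infty\le Cb^{s-j}$ for $j\le2$. Thus $H$ is a diffeomorphism equal to the identity outside $D$. The map $\tilde\tau=H^{-1}\circ T_\pm\circ H$ is smoothly conjugate to $T_\pm$, so $h(\tilde\tau)=h(T_\pm)$.

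Since $T_\pm(D)\cap D=\emptyset$, and $\beta_j=1$ on the support of $\chi_j$,
$$\tilde\tau-\tau_{\omega,\pm}=\begin{cases}T\circ H-T-T'y\ \pm\ a(\chi\circ H-\chi)\,(w\circ H)&\text{on }D,\\ (y-y\circ H^{-1})\circ T&\text{outside }D.\end{cases}$$
The mean value theorem and $N\ge1/b$ give
$$\|\tilde\tau-\tau_{\omega,\pm}\|_\infty\le Cb^{2s-1},\qquad \|\tilde\tau'-\tau_{\omega,\pm}'\|_\infty\le Cb^{2s-2}.$$
The map $\tilde\tau$ is full and uniformly expanding, with bounded $C^s$ norm on its branches. So both maps lie in $\mathcal T(s,J,M')$ for a fixed $M'$. Apply Lemma 2.1 in that class with $\delta=Cb^{(2s-1)(s-1)}$, and bound the linear term using $\|G_{\tilde\tau}\|_\infty\le CL$. We obtain
$$|h(\tau_{\omega,\pm})-h(T_\pm)|\le CLb^{2(s-1)}+CL^2b^{(2s-1)(s-1)}=o(\Delta), \tag{3.3}$$
because $s<\min(2,2s-1)$.

*Step 2: the mixtures are indistinguishable.* Let $\mathbb P_\eta$ be the law of the record $X=(X_0,\dots,X_n)$ under $\tau_{\omega,\eta}$, averaged over $\omega$. We show that changing one sign $\eta_j$ changes $\mathbb P_\eta$ by $O(b^2)$ in total variation. By convexity, we may fix all coordinates of $\omega$ other than $\omega_j$, which we now call $\omega$.

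Let $Q$ be the joint law of $(\omega,X)$ when $\eta_j=0$. Let $\tau^0$ be the function (3.2) with $\eta_j=\omega_j=0$, and set
$$e_i=\frac{X_{i+1}-\tau^0(U_i)}{\sigma},\qquad \pi_i=\frac{\varepsilon}{\sigma}(T'\beta_j-\beta_j\circ T)(U_i),\qquad w_i(\omega)=\frac a\sigma\chi_j(U_i)\,w(U_i+\varepsilon\omega).$$
Under $Q$, given $\omega$, the variables $e_i-\omega\pi_i$ are standard normal innovations. The joint laws for $\eta_j=\pm1$ have densities $\exp(\pm A-B/2)$ with respect to $Q$, where
$$A=\sum_{i<n}(e_i-\omega\pi_i)\,w_i(\omega),\qquad B=\sum_{i<n}w_i(\omega)^2 .$$

Let $\Omega$ be the event that at most $Cnb$ of the $U_i$ lie in $D_j\cup T^{-1}D_j$. Whatever the regression function, each $U_{i+1}$ has a uniformly bounded conditional density. For suitable $C$, the complement of $\Omega$ therefore has probability at most $e^{-nb}$. So it suffices to prove
$$E_Q\Big[1_\Omega\,\big|E_Q(e^{-B/2}\sinh A\mid X)\big|\Big]=O(b^2). \tag{3.4}$$
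Since $nb=Lb^{-2s}$, on $\Omega$ we have
$$\sum_i\pi_i^2\le C,\qquad B\le\nu^2:=Cb^{2s(s-1)} . \tag{3.5}$$

The exponential martingale gives $E_Q[1_\Omega e^{tA}]\le e^{t^2\nu^2/2}$ for all real $t$. Expand $t\mapsto e^{-t^2B/2}\sinh(tA)$ to order $d$ about 0, and evaluate at $t=1$. On $\Omega$ the remainder is at most $C(|A|+\nu)^{d+1}e^{|A|}$, so it contributes $O(\nu^{d+1})=O(b^2)$ to (3.4).

The Taylor polynomial is a fixed linear combination of terms $A^kB^l$, with $k$ odd and $k+2l\le d$. Each contains an odd number, at most $d$, of factors $w_i(\omega)$. A signed sum of an odd number, at most $d$, of elements of $[\lambda,(1+\frac1{2d})\lambda]$ has modulus at least $\lambda/2$. As a function of $\omega$, the polynomial is thus a linear combination of terms
$$\omega^ke^{\mathrm i\theta\omega},\qquad k\le d,\quad \pi\varepsilon\lambda\le|\theta|\le C\varepsilon\lambda .$$
The Fourier coefficients of $aw$ have bounded absolute sum. Hence the coefficients of this combination have absolute sum at most $CZ^d$, where $Z=\sum_{i<n}(1+|e_i|)$.

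Under $Q$, the conditional law of $\omega$ given $X$ is normal. Its variance is $(1+\sum\pi_i^2)^{-1}$, which is at least $c$ on $\Omega$, and its mean is at most $Z$ in modulus. Consequently, on $\Omega$,
$$\big|E_Q(\omega^ke^{\mathrm i\theta\omega}\mid X)\big|\le CZ^de^{-c\theta^2}.$$
Now $E_QZ^{2d}\le Cn^{2d}$ and $|\theta|\ge cC_2L^{1/2}$. The constants $c$ in these bounds do not depend on $C_2$. For $C_2$ large, the polynomial therefore contributes $O(n^{-2})$, and (3.4) follows.

*Step 3: conclusion.* Change the $q=O(1/b)$ signs one at a time. The mixtures for $\tau_{\omega,+}$ and $\tau_{\omega,-}$ are then at total variation distance $O(b)$. For any estimator $\hat h$, the probabilities of $|\hat h-h(T_\pm)|\ge\Delta/2$ under the respective mixtures thus sum to at least $1-o(1)$. Restricting to good $\omega$ and using (3.3), we obtain $R_n\ge c\Delta$. The theorem follows from (3.1). □

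**Proof of Theorem 1.1.** Apart from logarithms, the three terms in (2.2) have exponents
$$\frac{s-1}{2s},\qquad \frac{s\alpha}{2s+1},\qquad \frac{\alpha}{2+\alpha}.$$
The first is strictly smaller than the second exactly when $2s^2>2s+1$, that is, when $s>s_*$. It is strictly smaller than the third exactly when $s<3$. Theorem 2.1 therefore gives all the upper bounds. The lower bounds are those of Theorems 3.1 and 3.2. They remain valid if the class is enlarged by omitting (A3). □

**Remark 3.1.** The first bound of Theorem 3.1 and the bound of Theorem 3.2 use only arbitrarily small $C^s$ perturbations of $T$. They hold locally at every smooth full expanding map with two fixed points at which $|T'|$ differs. In particular, for Gaussian noise no finite degree of smoothness permits the rate $n^{-1/2}$, even when the branches are known.

**Remark 3.2.** Step 2 is a form of the moment-matching method of Lepski et al. (1999). The use of a random shift to cancel low moments is related to lower bounds for multi-reference alignment (Bandeira et al., 2020). Here the shifts are supplied by the invariance of entropy under conjugacy.

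**Remark 3.3.** The exact powers of $\log n$ in parts (b) and (c) of Theorem 1.1 are not determined, and the lower bound in (c) is proved only for Gaussian noise. The lower bounds do not cover noise of infinite Fisher information, such as uniform noise, although Theorem 2.1 does. The estimator uses $s$ and the constants in the assumptions, and no claim is made about its computational cost.
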